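\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{observ}[thm]{Observation}
\newtheorem{alg}[thm]{Algorithm}

\def\X{{\mathcal{X}}}
\def\C{{\mathcal{C}}}
\def\PP{{\mathcal{P}}}
\def\A{{\mathcal{A}}}
\def\R{{\mathbb{R}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\scale}{scale}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\Ball}{Ball}

\title{Incremental Clustering: When Extra Clusters Close the Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ackerman and Dasgupta asked which types of cluster structure can be detected by {\it incremental} methods, which see each point once and store only a few. They exhibited a structure that such methods cannot recover exactly, but can refine if allowed extra clusters. We show that this is a general phenomenon. Take any notion of clusterability in metric spaces that is preserved when clusters are moved apart. If a batch algorithm refines it with $m$ clusters on every subset of the data, and tolerates a fixed small distortion of the distances, then a deterministic incremental algorithm refines it with the same $m$ clusters while storing $\mathrm{poly}(m)$ points. The notions that can be refined in this way are exactly those for which one combinatorial parameter, the {\it hub number}, is finite, and a single simple algorithm detects all of them. As an application, we find the exact degree of center proximity at which incremental clustering becomes possible: $3$ in general metric spaces and $1.883\ldots$ in Euclidean spaces of arbitrary dimension.
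\end{abstract}

\section{Introduction}

Clustering is often applied to data that arrives continuously and is too large to keep. An {\it incremental} method sees each point once and retains only a few, yet it must be able to say how all the points seen so far are grouped. Most work in this setting aims to approximate a cost function such as $k$-median \cite{GMMO,CWWZ}. A solution of low cost, however, may still mix points that the user wants kept apart. Ackerman and Dasgupta \cite{AD} raised a different question: if the desired partition has some specified structure, can an incremental method find it?

They studied {\it nice} clusterings, in which each point is nearer to all members of its own cluster than to any outsider \cite{BBV}. They proved that no deterministic method with bounded memory recovers a nice $k$-clustering, but that $2^{k-1}$ centers suffice to maintain a {\it refinement} of it, meaning a partition that never joins points from different target clusters. This positive result rests on a property peculiar to niceness: any one point of a cluster can serve as its center, so it does not matter which points are forgotten. Their extension beyond niceness assumes that the points able to serve as centers make up a sizeable fraction of the data. Later incremental methods with recovery guarantees \cite{PERCH,GRINCH} build a tree on all of the points. It has thus remained unclear whether extra clusters help in a few special cases or in general.

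We show that they help in general. We consider an {\it arbitrary} notion of clusterability in metric spaces, subject to one axiom: increasing the distances between clusters does not spoil a good clustering. Any subset of the data may arrive first, so the natural benchmark for an incremental method is a batch algorithm that finds a refinement on every subset. Our main result is that if such an algorithm uses $m$ clusters, and still works when distances are distorted by a factor $1+\eps$, then it can be made incremental (Theorem~\ref{thm:simulation}). The incremental version is deterministic, uses the same $m$ clusters, and for fixed $\eps$ stores a number of points polynomial in $m$. Nothing depends on the length or order of the stream, the sizes of the clusters, the dimension, or the range of the distances.

We also determine which notions can be refined at all. There is just one obstruction: a point that is nearly the nearest neighbour of each member of a large set lying outside its cluster. We call the size of the largest such set the {\it hub number}. A notion can be refined under some positive distortion, in batch or incrementally, if and only if its hub number is finite (Theorem~\ref{thm:characterization}). Moreover, one algorithm detects every such notion without being told which it is looking for (Theorem~\ref{thm:universal}).

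The hub number is easy to bound in examples. We illustrate with $\alpha$-{\it center proximity}, the condition behind the standard algorithms for perturbation-resilient clustering \cite{ABS,AMM}. It implies niceness once $\alpha$ exceeds $2+\sqrt3 \approx 3.73$ \cite{BR}, and we know of no earlier incremental guarantee below that value without assumptions on cluster sizes. We show that the exact threshold is $3$ in general metric spaces (Theorems~\ref{thm:cp-upper} and~\ref{thm:cp-lower}) and $1.883\ldots$ in Euclidean space (Theorem~\ref{thm:euclid}).

Both of our requirements on the batch algorithm are needed. If it is only correct on the complete data set, then incremental methods may need linear memory (Theorem~\ref{thm:cp-lower}). If it tolerates no distortion, they may need to store $\Omega(\sqrt N)$ of $N$ points, even when $m=10$ (Theorem~\ref{thm:no-tolerance}). In particular, our results cover nice clusterings only when they have a margin, and the margin-free guarantee of \cite{AD} does not extend to all notions.

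Several of our tools have earlier sources. The axiom is outer consistency \cite{ABL}, one half of Kleinberg's consistency \cite{Kleinberg}. The hub number plays a role like that of the star number in active learning \cite{HY} and the coslicing dimension in clustering with queries \cite{BCLP}, and its name is borrowed from \cite{RNI}. Our first algorithm prunes a Burkhard--Keller tree \cite{BK}. Its analysis reflects the Ramsey-type fact that a large metric space has a large subset that is either nearly equilateral or spread over very different scales \cite{BLMN}. Our second algorithm controls accumulated error in the manner of the doubling algorithm for $k$-center \cite{CCFM}.

\section{Definitions}
\label{sec:definitions}

An {\it instance} $(\X,d,\C)$ consists of a metric space, possibly infinite, and a partition $\C$ of $\X$ called the {\it target clustering}. Write $\C(x)$ for the cluster containing $x$, and $x \sim y$ when $\C(x)=\C(y)$. Let $\Ball(x,r)=\{y \in \X : d(x,y)\le r\}$. A {\it notion of clusterability} is any class $\PP$ of instances. Parameters such as the number of clusters are regarded as part of the notion.

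\begin{definition}[Outer consistency]
A notion $\PP$ is \textbf{\emph{outer-consistent}} if $(\X,d,\C)\in\PP$ implies $(\X,d',\C)\in\PP$ for every metric $d'$ with $d'(x,y)=d(x,y)$ for $x\sim y$ and $d'(x,y)\ge d(x,y)$ for $x\not\sim y$.
\end{definition}

\subsection{Examples of cluster structure}

A $k$-clustering is {\it nice with margin $\gamma$} if $(1+\gamma)\,d(x,x')<d(x,y)$ whenever $x\sim x'$ and $x\not\sim y$. The weak clusters of Bandelt and Dress \cite{BD} ask only that $y$ be far from one of $x,x'$. We can relax this further by allowing each point a few unreliable distances.

\begin{definition}[Weak clustering]
A clustering is \textbf{\emph{$(\gamma,b)$-weak}} if there is a set of ``faulty'' pairs, at most $b$ of which contain any given point, such that
$$(1+\gamma)\,d(x,x') < \max\{d(x,y),\,d(x',y)\}$$
whenever $x\sim x'$ are distinct, $y\not\sim x$, and none of the three pairs is faulty.
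\end{definition}

The next notion is due to Awasthi, Blum and Sheffet \cite{ABS}, who showed that it holds for the optimal clustering of any $\alpha$-perturbation-resilient instance of $k$-median, $k$-means or $k$-center. We use a non-strict inequality, which matters only at the thresholds themselves.

\begin{definition}[Center proximity]
For $\alpha>1$, a clustering $\{C_1,\ldots,C_k\}$ is \textbf{\emph{$\alpha$-center-proximal}} if there are centers $c_i\in C_i$ such that $\alpha\, d(x,c_i)\le d(x,c_j)$ for all $x\in C_i$ and $j\ne i$.
\end{definition}

The centers lie in $\X$, but need not be among the points that the learner receives. All of these notions are outer-consistent.

\subsection{Refining the target clustering}

An {\it $\eps$-view} of $(\X,d,\C)$ is a finite set $S\subseteq\X$, listed in any order, with a metric $\rho$ such that $d/(1+\eps)\le\rho\le(1+\eps)d$ on $S$. A $0$-view is simply a subset of the data.

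A {\it batch algorithm} receives the distance matrix of a view and returns a partition of it. An {\it incremental algorithm} receives the points one at a time. It stores a set $T$ of them, along with side information, and can evaluate distances only among $T$ and the current point. It maintains a {\it model}: a rule that assigns a cluster to any point $x$, given the distances from $x$ to $T$. Its output is the partition that the final model induces on {\it all} of $S$, including the forgotten points. Our algorithms keep a constant number of numerical values per stored point. Algorithms are deterministic unless we say otherwise.

\begin{definition}[Refining a notion]
\label{def:refine}
A batch or incremental algorithm \textbf{\emph{refines $\PP$ with $m$ clusters and tolerance $\eps$}} if, on every $\eps$-view of every instance in $\PP$, it outputs at most $m$ clusters, each contained in a target cluster.
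\end{definition}

A prefix of a view is a view, so such an incremental algorithm is correct at every moment of an arbitrarily long stream. This is the guarantee proved for nice clusterings in \cite[Theorem 5.3]{AD}.

The models used in \cite{AD} send each point to its nearest center. That is too rigid for a general theory, even in batch. Cluster $\{1,\ldots,n\}$ by parity, with distance $1$ between consecutive integers, $3/2$ between integers of equal parity, and $2$ otherwise. This clustering is $(1/4,2)$-weak. Yet any nonempty proper subset of centers omits a point adjacent to a center, and that point's nearest center has the wrong parity.

From now on, $0<\eps\le1$.

\section{A basic obstruction to refinement}
\label{sec:hubs}

We first ask what can prevent even a batch algorithm from finding a refinement. Suppose that $n$ points are mutually equidistant, and that the target may separate one of them from the rest. By symmetry this could be any of them, so $n$ clusters are needed. Outer consistency lets us dispense with the symmetry. It is enough that the odd point be at least as close to each of the others as they are to one another, since it can then be pushed outwards until it takes the place of any of them.

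\begin{definition}[Hub number]
A point $y$ is an \textbf{\emph{$\eps$-hub}} of a finite set $Z$ if
$$d(y,z)\le(1+\eps)\,d(z,z')\quad\mbox{for all distinct } z,z'\in Z.$$
The \textbf{\emph{hub number}} $h_\eps$ of an instance is the supremum of $|Z|$ over all $y$ and $Z\subseteq\X\setminus\C(y)$ such that $y$ is an $\eps$-hub of $Z$. For a notion, $h_\eps(\PP)$ is the supremum over its instances.
\end{definition}

A hub of $Z$ is a hub of each subset of $Z$, and $h_\eps$ is nondecreasing in $\eps$.

\begin{thm}
\label{thm:obstruction}
If a batch algorithm refines an outer-consistent notion $\PP$ with $m$ clusters and tolerance $\eps$, then $h_\eps(\PP)\le m$.
\end{thm}
\begin{proof}
Take $(\X,d,\C)\in\PP$ and let $y$ be an $\eps$-hub of $Z\subseteq\X\setminus\C(y)$. We show that on input $(Z,d)$ the algorithm makes every $p\in Z$ a singleton.

Let $f(v)=\max\{d(y,v),d(p,v)\}$. Set $d'(u,v)=d(u,y)+f(v)$ for $u\in\C(y)$ and $v\notin\C(y)$, and leave all other distances unchanged. For $u,u'\in\C(y)$ and $v,v'\notin\C(y)$ we have
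$$|d(u,y)-d(u',y)|\le d(u,u')\le d(u,y)+d(u',y),\qquad |f(v)-f(v')|\le d(v,v')\le f(v)+f(v'),$$
so $d'$ is a metric. Also $d'\ge d$, and therefore $(\X,d',\C)\in\PP$.

For $z\in Z\setminus\{p\}$, the hub condition gives $d(p,z)\le d'(y,z)\le(1+\eps)d(p,z)$. Hence the distance matrix of $(Z,d)$ also describes an $\eps$-view of $(\X,d',\C)$, one in which $y$ takes the place of $p$. No other point of that view lies in $\C(y)$, so $p$ must be a singleton.
\end{proof}

Randomization changes little. If the algorithm always outputs at most $m$ clusters and is correct with probability $1/2$, it produces at least $|Z|/2$ singletons in expectation, so $h_\eps(\PP)\le2m$.

A small hub number lets us certify that two points belong together.

\begin{lemma}
\label{lemma:two-hubs}
Suppose $h_\eps\le h$. If $x$ and $t$ are both $\eps$-hubs of the same set of $2h+1$ points, then $x\sim t$.
\end{lemma}
\begin{proof}
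At most $h$ of the points lie outside $\C(x)$ and at most $h$ lie outside $\C(t)$, so one lies in both.
\end{proof}

Call $z_1,z_2,\ldots$ a {\it ladder around $t$} if $0<d(t,z_i)\le(\eps/3)\,d(t,z_{i+1})$ for all $i$.

\begin{lemma}
\label{lemma:ladder}
Suppose $h_\eps\le h$, where $h\ge1$, and let $z_1,\ldots,z_{2h+1}$ be a ladder around $t$. Then $x\sim t$ whenever $d(x,t)\le(\eps/3)\,d(t,z_1)$.
\end{lemma}
\begin{proof}
For $i<j$ we have $d(z_i,z_j)\ge(1-\eps/3)d(t,z_j)$, while $d(x,z_i)$ and $d(x,z_j)$ are at most $(1+\eps/3)d(t,z_j)$. Since $1+\eps/3\le(1+\eps)(1-\eps/3)$, the point $x$ is an $\eps$-hub of the ladder. So is $t$, and Lemma~\ref{lemma:two-hubs} applies.
\end{proof}

The next fact, which follows from $(1+\eps/4)^3\le1+\eps$, will allow us to analyze algorithms on exact distances and obtain tolerance afterwards.

\begin{observ}
\label{obs:views}
Regard an $(\eps/4)$-view of an instance $I$ as an instance $I'$, with the inherited clustering. Then $h_{\eps/4}(I')\le h_\eps(I)$, and every $(\eps/4)$-view of $I'$ is an $\eps$-view of $I$.
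\end{observ}

\section{One algorithm for every detectable structure}
\label{sec:universal}

We now show that hubs are the only obstruction, even for incremental methods. The idea is to sort points by their rounded distance to a first point, to sort each resulting group by rounded distance to one of its members, and so on. Points that stay together through many rounds are hubs of a common set. A point that is very close to a stored point, compared with many other groups, is tied to it by a ladder. So the resulting tree need be neither deep nor wide.

Let $\scale(x,t)=\lfloor\log_{1+\eps}d(x,t)\rfloor$, with $\scale(t,t)=-\infty$. The stored points form a rooted tree in which the edges from a node to its children have distinct integer {\it labels}. To {\it route} a point $x$, start at the root and, while the current node $t$ has an edge labelled $\scale(x,t)$ to a child, follow that edge. The last node reached is $\rep(x)$.

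The children of a node are ranked $1,2,\ldots$ in decreasing order of label. The root has {\it budget} $B$, and the child of rank $j$ of a node with budget $\beta$ has budget $\beta-j$.

\begin{alg} Scale tree, with parameters $\eps$ and $B$.
\begin{tabbing}
Make the first point the root \\
For each later point $x$: \\
\ \ \ \ \ \= Attach $x$ as a child of $t=\rep(x)$, by an edge labelled $\scale(x,t)$ \\
          \> Recompute the budgets, and delete all nodes whose budget is negative \\
Model: $x$ and $x'$ share a cluster if $\rep(x)=\rep(x')$
\end{tabbing}
\label{alg:tree}
\end{alg}

Every node below an edge labelled $\ell$ out of $t$ was routed along that edge, or created it, and so is at scale $\ell$ from $t$. In particular, $\rep(u)=u$ for each stored point $u$.

\begin{lemma}
\label{lemma:tree}
After each update, the tree has depth at most $B$ and at most $2^B$ nodes. If $x$ has been seen and $t=\rep(x)\ne x$, then the number of children of $t$ equals its budget, and all their labels exceed $\scale(x,t)$.
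\end{lemma}
\begin{proof}
Budgets decrease along each path, and by induction a node of budget $\beta$ has at most $1+\sum_{j=1}^\beta2^{\beta-j}=2^\beta$ nodes in its subtree.

We prove the last claim by induction on time. A surviving node loses only its last-ranked children, so ranks never decrease and budgets never increase. Consider an update. Let $t$ be the value of $\rep(x)$ before it, or $t=x$ if $x$ is the new point.

Suppose $t$ is deleted, and let $t'$ be its lowest surviving ancestor. The child of $t'$ towards $t$ has label $\scale(x,t')$, and its rank exceeds the budget of $t'$. So now $\rep(x)=t'$, and the claim holds. Suppose instead that $t$ survives. If $t=x$ there is nothing to prove. Otherwise, before the deletions, the number of children of $t$ with labels above $\scale(x,t)$ is at least its new budget. So $t$ retains as many children as its budget allows, all of this kind, and $\rep(x)$ is still $t$.
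\end{proof}

\begin{thm}
\label{thm:universal}
Let $h\ge1$ and $B\ge24h\lceil1/\eps\rceil^2$. Algorithm~\ref{alg:tree} stores at most $2^B$ points and evaluates at most $B+1$ distances per update. At all times, on the points seen so far, its model refines every clustering with $h_\eps\le h$.
\end{thm}
\begin{proof}
Fix such a clustering and a point $x$ that has been seen, with $t=\rep(x)\ne x$. We must show $x\sim t$. Put $g=\lceil1/\eps\rceil$, so that $(1+\eps)^g\ge2$.

Let $t_0,\ldots,t_L=t$ be the path from the root, and let $\ell_i$ be the label of the edge $t_it_{i+1}$. For $i<L$, let $E_i$ consist of the edges from $t_i$ to its children that have label at least $\ell_i$. Let $E_L$ consist of all edges from $t$ to its children. By the definition of budgets and Lemma~\ref{lemma:tree}, $\sum_i|E_i|=B$. If $i<j$, both ends of an edge in $E_j$ are at distance less than $(1+\eps)^{\ell_i+1}$ from $t_i$, so the edge is shorter than $(1+\eps)^{\ell_i+g+1}$. Thus
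\begin{equation}
\label{eq:labels}
\mbox{every label in $E_j$ is at most $\ell_i+g$, for all $i<j$.}
\end{equation}

{\it Case 1: $L>2h(g+1)$.} By (\ref{eq:labels}), a strictly increasing subsequence of $\ell_0,\ldots,\ell_{L-1}$ has at most $g+1$ terms. By the Erd\H{o}s--Szekeres theorem there is a nonincreasing subsequence with $2h+1$ terms. Let $Z$ be the corresponding nodes $t_i$. If $t_i,t_j\in Z$ and $i<j$, then $d(t_i,t_j)\ge(1+\eps)^{\ell_i}$, while each of $x,t$ is within $(1+\eps)^{\ell_i+1}$ of both $t_i$ and $t_j$. So $x$ and $t$ are $\eps$-hubs of $Z$, and $x\sim t$ by Lemma~\ref{lemma:two-hubs}.

{\it Case 2: $L\le2h(g+1)$.} For $j\ge1$, the labels in $E_0,\ldots,E_{j-1}$ are at least $\min_{i<j}\ell_i$. By (\ref{eq:labels}), at most $g+1$ labels of $E_j$ occur among them. The number of distinct labels in $E_0,\ldots,E_L$ is therefore at least
$$B-2h(g+1)^2\ \ge\ 16hg^2\ >\ (2h+1)\cdot5g^2.$$
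Choose $2h+2$ of these labels, any two differing by at least $5g^2$, and let $R_0<\cdots<R_{2h+1}$ be the corresponding powers of $1+\eps$. Then $R_{a+1}/R_a\ge32^g\ge32/\eps$.

Consider an edge, say in $E_i$, whose label corresponds to $R_a$. Its length is in $[R_a,2R_a)$, and both $x$ and $t$ are within $2R_a$ of $t_i$ (for $i=L$ this uses Lemma~\ref{lemma:tree}). Hence $d(x,t)\le4R_a$, and one end $z_a$ of the edge satisfies $R_a/2\le d(t,z_a)\le4R_a$. It follows that $z_1,\ldots,z_{2h+1}$ is a ladder around $t$, and that $d(x,t)\le4R_0\le(\eps/4)\,d(t,z_1)$. By Lemma~\ref{lemma:ladder}, $x\sim t$.
\end{proof}

This theorem does not assume outer consistency, and one run of the algorithm serves all targets of small hub number at once. Together with Section~\ref{sec:hubs}, it gives a characterization.

\begin{thm}
\label{thm:characterization}
For any outer-consistent notion $\PP$, the following are equivalent.
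\begin{enumerate}
\item A batch algorithm refines $\PP$ with a bounded number of clusters and positive tolerance.
\item $h_\eps(\PP)<\infty$ for some $\eps>0$.
\item An incremental algorithm storing a bounded number of points refines $\PP$ with a bounded number of clusters and positive tolerance.
\end{enumerate}
When they hold, the algorithm in (3) can be taken to be Algorithm~\ref{alg:tree}.
\end{thm}
\begin{proof}
Theorem~\ref{thm:obstruction} shows that (1) implies (2). Given (2), Observation~\ref{obs:views} and Theorem~\ref{thm:universal} show that Algorithm~\ref{alg:tree}, with parameter $\eps/4$ and large enough $B$, has tolerance $\eps/4$. Finally, (3) implies (1) because an incremental algorithm can be simulated in batch.
\end{proof}

The exponential dependence on $h$ cannot be avoided, for the same reason as in \cite[Theorem 5.4]{AD}. Nice $(h+1)$-clusterings with margin $1$ have $h_1\le h$, since an outsider cannot be a $1$-hub of two points of one cluster. Now take the leaves of a complete binary tree of depth $h$, at distance $3^j$ when their lowest common ancestor has height $j$. Each leaf, together with the $h$ subtrees hanging off its path to the root, forms such a clustering. So $2^h$ clusters are needed.

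\section{Incremental clustering with no more clusters than batch}
\label{sec:simulation}

Algorithm~\ref{alg:tree} knows nothing about the notion beyond a bound on its hub number, and it may use exponentially more clusters than the best batch algorithm. Given access to that algorithm, we can match its number of clusters, and with far less memory.

Fix an instance $(\X,d,\C)$ and an integer $m\ge2$. We will use only two facts: $h_\eps\le m$, and a batch algorithm $\A$ refines this instance with $m$ clusters and tolerance $\eps$. We write $\A(Y)$ for its output on a set $Y$ of stored points, listed in order of arrival.

The plan is to forget a new point if it is a hub of many stored points, since these will identify its cluster later. This bounds the number of points kept at any one scale. To bound the number of scales we must also delete stored points, on which forgotten points may depend. We do so only deep inside a ball known to lie within one target cluster. A forgotten point in that ball needs no other evidence, while for a point outside it, the center of the ball can stand in for the deleted points.

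\begin{definition}[Certified ball]
For $t\in T$, the pair $(t,r)$ is \textbf{\emph{certified}} by $T$ if either
\begin{itemize}
\item $T$ contains a ladder $z_1,\ldots,z_{2m+1}$ around $t$, and $r\le(\eps/3)\,d(t,z_1)$; or
\item $t$ belongs to a set $Y\subseteq T$ of size $m+1$, is not a singleton in $\A(Y)$, and $r\le(\eps/3)\,d(t,Y\setminus\{t\})$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lemma:certified}
If $(t,r)$ is certified, then $\Ball(t,r)\subseteq\C(t)$.
\end{lemma}
\begin{proof}
The first case is Lemma~\ref{lemma:ladder}. In the second, $\A(Y)$ groups $t$ with some $t'\ne t$, so $t\sim t'$. Let $x\in\Ball(t,r)$. For each $y\in Y\setminus\{t\}$, the ratio $d(x,y)/d(t,y)$ lies in $[1-\eps/3,1+\eps/3]$. Hence the distance matrix of $Y$ also describes an $\eps$-view in which $x$ takes the place of $t$. Thus $x\sim t'$ too.
\end{proof}

Let $\delta=\eps/40$ and $M=m^2+1$. Each stored point $t$ has a radius $r(t)$, which is $0$ or an integer power of two.

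\begin{alg} Incremental version of $\A$.
\begin{tabbing}
Start with $T=\emptyset$ \\
For each new point $x$: \\
\ \ \ \ \ \= If $d(x,t)\le r(t)$ for some $t\in T$: drop $x$ \\
          \> Else if $x$ is an $(\eps/2)$-hub of some $M$ points of $T$: drop $x$ \\
          \> Else: add $x$ to $T$, with $r(x)=0$ \\
          \> While there are $t\in T$ and $R=2^i$, $i\in\mathbb{Z}$, with $(t,R/\delta)$ certified and $|T\cap\Ball(t,R)|>1$: \\
          \> \ \ \ \ \ \= Set $r(t)=R$, and remove from $T$ all points of $\Ball(t,R)$ other than $t$
\end{tabbing}
\label{alg:simulation}
\end{alg}

The model has one cluster for each cluster $G$ of $\A(T)$. Say that $x$ {\it matches} $G$ if either $d(x,t)\le r(t)/\delta$ for some $t\in G$, or $x$ is an $\eps$-hub of some $m+1$ points of $G$. Each point is assigned to the first cluster that it matches, or to the first cluster if it matches none.

\begin{lemma}
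\label{lemma:correct}
After each update, the model refines $\C$ on the points seen so far.
\end{lemma}
\begin{proof}
The algorithm maintains three invariants.
\begin{enumerate}
\item $d(t,t')>r(t)$ for all distinct $t,t'\in T$.
\item $\Ball(t,r(t)/\delta)\subseteq\C(t)$ for all $t\in T$.
\item Every point seen, other than those dropped as hubs, is within $2r(t)$ of some $t\in T$.
\end{enumerate}
Dropping or adding a new point preserves them. A step of the while loop preserves (1) by construction and (2) by Lemma~\ref{lemma:certified}. For (3), let $t'$ be a point that the step removes. By (1), the old radii of $t$ and $t'$ are less than $d(t,t')\le R$, and hence at most $R/2$. So $r(t)$ grows, and any point within $2r(t')$ of $t'$ is within $2R$ of $t$.

Each cluster $G$ of $\A(T)$ lies in a single target cluster. A point matching $G$ lies in that same target cluster, by (2) or because $h_\eps\le m$. It remains to show that each point $x$ that has been seen matches some $G$.

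We may assume that $d(x,t)>r(t)/\delta$ for all $t\in T$. By (3), $x$ was then dropped as an $(\eps/2)$-hub of a set $Z$ of $M$ points that were stored at the time. Again by (3), for each $z\in Z$ there is $\bar z\in T$ with
$$d(z,\bar z)\ \le\ 2r(\bar z)\ \le\ 2\delta\,d(x,\bar z)\ \le\ 2\delta\,\big(d(x,z)+d(z,\bar z)\big).$$
For any other $w\in Z$ we have $d(x,z)\le\frac32 d(z,w)$, and so $d(z,\bar z)\le\frac{3\delta}{1-2\delta}\,d(z,w)\le4\delta\,d(z,w)$. The same bound holds for $d(w,\bar w)$. Therefore
$$d(\bar z,\bar w)\ge(1-8\delta)\,d(z,w)>0\qquad\mbox{and}\qquad d(x,\bar z)\le(1+\eps/2+4\delta)\,d(z,w).$$
Since $\delta=\eps/40$, we have $1+\eps/2+4\delta\le(1+\eps)(1-8\delta)$. So the points $\bar z$ are $m^2+1$ distinct members of $T$ with $x$ as an $\eps$-hub. Some $m+1$ of them lie in one cluster of $\A(T)$, which $x$ matches.
\end{proof}

\begin{lemma}
\label{lemma:size}
Let $\Lambda=240/\eps^2$ and $q=\lceil\log_{1+\eps/2}(2\Lambda^2)\rceil$. After each update, $|T|\le m+m(4m+1)M^q$.
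\end{lemma}
\begin{proof}
Assume $|T|\ge2$, and let $\nu(t)=d(t,T\setminus\{t\})$. There is a power of two in $[\nu(t),2\nu(t))$ and the while loop has ended, so no pair $(t,2\nu(t)/\delta)$ is certified. Note that $(\eps/3)\Lambda=2/\delta$, and that $\A$ cannot make $m+1$ points all singletons. Hence:
\begin{enumerate}
\item[(a)] no $t\in T$ has a ladder $z_1,\ldots,z_{2m+1}$ in $T$ with $d(t,z_1)\ge\Lambda\nu(t)$;
\item[(b)] every $Y\subseteq T$ of size $m+1$ contains a point $t$ with $d(t,Y\setminus\{t\})<\Lambda\nu(t)$.
\end{enumerate}

We first divide $T$ into a few pieces, in each of which all distances are comparable. Go through the points $z\in T$ in nondecreasing order of $\nu$. If an {\it anchor} $y$ with $d(z,y)<\Lambda\nu(z)$ has already been chosen, attach $z$ to one such anchor. Otherwise make $z$ an anchor. Any two anchors satisfy $d(y,y')\ge\Lambda\max\{\nu(y),\nu(y')\}$, so by (b) there are at most $m$ of them.

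For an anchor $y$, split $T\setminus\{y\}$ into the rings $\{z:\Lambda^j\nu(y)\le d(y,z)<\Lambda^{j+1}\nu(y)\}$, $j\ge0$. At most $4m+1$ rings are nonempty. Otherwise, points from the second, fourth, \ldots, $(4m+2)$-th nonempty rings would form a ladder violating (a). Let $U$ be the set of points attached to $y$ in ring $j$, and put $a=\Lambda^j\nu(y)$. Distinct $z,z'\in U$ satisfy
$$a/\Lambda\ \le\ d(z,y)/\Lambda\ <\ \nu(z)\ \le\ d(z,z')\ <\ 2\Lambda a.$$
It now suffices to show that $|U|\le M^q$.

Suppose that all distances within some $W\subseteq T$ are at least $r$. Each $x\in W$ has fewer than $M$ earlier-arriving points of $W$ within distance $(1+\eps/2)r$, because these points were stored when $x$ arrived, and $x$ is an $(\eps/2)$-hub of them. Colour $W$ greedily in order of arrival, giving different colours to points within distance $(1+\eps/2)r$. This takes at most $M$ colours, so $W$ has a subset of size at least $|W|/M$ in which all distances exceed $(1+\eps/2)r$. Starting from $U$ and $r=a/\Lambda$, and repeating $q$ times, we obtain at least $|U|/M^q$ points of $U$ at mutual distances exceeding $2\Lambda a$. Such a set has at most one point.
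\end{proof}

We arrive at the main result.

\begin{thm}
\label{thm:simulation}
Suppose a batch algorithm refines an outer-consistent notion $\PP$ with $m\ge2$ clusters and tolerance $\eps$. Then a deterministic incremental algorithm refines $\PP$ with $m$ clusters and tolerance $\eps/4$, while storing $m^{O(\eps^{-1}\log(2/\eps))}$ points.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:obstruction}, $h_\eps(\PP)\le m$. By Observation~\ref{obs:views}, the two facts assumed in this section hold for every $(\eps/4)$-view of an instance in $\PP$, with $\eps/4$ in place of $\eps$. Run Algorithm~\ref{alg:simulation} with that parameter, and apply Lemmas~\ref{lemma:correct} and~\ref{lemma:size}.
\end{proof}

The number of steps per update, counting a call to $\A$ as one step, is bounded in terms of $m$ and $\eps$. It is not polynomial, because the algorithm searches over subsets of $T$. We do not know whether the exponent in the memory bound must depend on $\eps$.

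\section{Clusterings that are not nice}
\label{sec:examples}

To obtain an incremental algorithm for a particular notion, it is now enough to bound its hub number.

\begin{thm}
\label{thm:weak}
Every $(\eps,b)$-weak $k$-clustering has $h_\eps<k(b+1)$. Hence Algorithm~\ref{alg:tree} refines all such clusterings while storing $2^{O(k(b+1)/\eps^2)}$ points.
\end{thm}
\begin{proof}
Let $y$ be an $\eps$-hub of $Z\subseteq\X\setminus\C(y)$. Discard the at most $b$ points that form a faulty pair with $y$. Two remaining points from the same cluster must form a faulty pair, since otherwise they violate the hub condition. So each of the other $k-1$ clusters contains at most $b+1$ remaining points.
\end{proof}

\subsection{Center proximity can be detected exactly when $\alpha>3$}

\begin{thm}
\label{thm:cp-upper}
For any $\alpha>3$, Algorithm~\ref{alg:tree} refines all $\alpha$-center-proximal $k$-clusterings while storing $2^{O(k/\eps^2)}$ points, where $\eps=\min\{1,(\alpha-3)/4\}$.
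\end{thm}
\begin{proof}
Let $r_x$ be the distance from $x$ to its center. If $x\not\sim y$, then $\alpha r_x\le d(x,y)+r_y$ and $\alpha r_y\le d(x,y)+r_x$. This gives $d(x,y)\ge(\alpha-1)\max\{r_x,r_y\}$, as in \cite{ABS}. Now let $x\sim x'$ be distinct, with $r_x\ge r_{x'}$, and let $y\not\sim x$. Then $r_x>0$ and
$$(1+\eps)\,d(x,x')\le2(1+\eps)r_x<(\alpha-1)r_x\le d(x,y).$$
So the clustering is $(\eps,0)$-weak, and Theorem~\ref{thm:weak} applies.
\end{proof}

At $\alpha=3$, and hence for all smaller $\alpha$, bounded memory is not enough. This remains so even if the centers are promised to be in the stream and only the final answer counts. As in \cite{AD}, we let the learner know the ambient space and use its memory in any way. Its model may be any labelling of that space.

The idea is to present many candidate centers, and to reveal only afterwards which of them matter.

\begin{thm}
\label{thm:cp-lower}
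For each $n\ge16$ there is a metric space of $3n^2$ points, and a family of $3n$-point data sets in it, with the following properties. Each data set has a $3$-center-proximal $2$-clustering whose centers belong to the data set. Any randomized one-pass algorithm that outputs at most $n/16$ clusters, and refines this clustering with probability at least $1/2$, needs at least $n$ bits of memory.
\end{thm}
\begin{proof}
Form a graph on points $a_{i,u}$, $b_{i,u}$, $x_{i,u}$, for $i,u\in[n]$, with edges
$$a_{i,u}a_{j,v}\ \ (i\ne j),\qquad b_{i,u}b_{j,v}\ \ (i\ne j),\qquad a_{i,u}x_{i,v}\ \ (u\ne v),\qquad b_{i,u}x_{i,u}.$$
Let $d$ be the shortest-path distance, truncated at $3$. For $\sigma\in[n]^n$ and $i\in[n]$, the data arrives in two parts:
\begin{quote}
\begin{tabbing}
Part 1: \ \ \ \= $a_{j,\sigma_j}$ and $b_{j,\sigma_j}$ for all $j\in[n]$ \\
Part 2:       \> $x_{i,1},\ldots,x_{i,n}$
\end{tabbing}
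\end{quote}
Let $C_2$ consist of $x_{i,\sigma_i}$ and the $b$-points of the data, and let $C_1$ be the rest. The centers $a=a_{i,\sigma_i}$ and $b=b_{i,\sigma_i}$ are adjacent to all other members of their own clusters. Within two steps of $a$ there are only $a$-points, $x$-points other than $x_{i,\sigma_i}$, and the points $b_{i,u}$ with $u\ne\sigma_i$. None of these is in $C_2$. Within two steps of $b$ there are only $b$-points, $x_{i,\sigma_i}$, the points $x_{j,u}$ with $j\ne i$, and the points $a_{i,u}$ with $u\ne\sigma_i$. None of these is in $C_1$. So the clustering is $3$-center-proximal.

Draw $\sigma$ and $i$ uniformly and independently, and fix the learner's coins so that it succeeds with probability at least $1/2$. Let $W$ be its state, of $s$ bits, after Part 1. For each $i$, the state $W$ determines the final model, and hence the set $L_i$ of those $u$ for which $x_{i,u}$ is clustered with no other point of Part 2. We have $|L_i|\le n/16$, and success requires $\sigma_i\in L_i$. So the probabilities $p_i=\Pr(\sigma_i\in L_i)$ average at least $1/2$. By Fano's argument,
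$$H(\sigma_i\mid W)\le1+p_i\log_2(n/16)+(1-p_i)\log_2n=\log_2n-(4p_i-1).$$
Since the $\sigma_i$ are independent, $s\ge I(\sigma;W)\ge\sum_iI(\sigma_i;W)\ge\sum_i(4p_i-1)\ge n$.
\end{proof}

These data sets are easy in batch. The pair $\{a,b\}$ is the only pair of data points with all the data within distance $1$, and every other pair leaves some point at distance at least $2$. So the best $2$-center solution is the target, even after the clusters are moved apart and all distances are distorted by a factor of $1.1$. Theorem~\ref{thm:simulation} therefore cannot be extended to batch algorithms that are correct only on the complete data set.

\subsection{A lower threshold in Euclidean space}

Let $\alpha^*=1.883\ldots$ be the larger root of $\alpha+1/\alpha=1+\sqrt2$.

\begin{thm}
\label{thm:euclid}
Consider $\alpha$-center-proximal $k$-clusterings in Euclidean spaces of arbitrary dimension. If $\alpha>\alpha^*$, then Algorithm~\ref{alg:tree} refines them while storing at most $2^{ck}$ points, where $c$ depends only on $\alpha$. If $\alpha\le\alpha^*$, then no algorithm refines them with a bounded number of clusters in the sense of Definition~\ref{def:refine}, even for $k=2$ and tolerance $0$.
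\end{thm}
\begin{proof}
Let $\alpha>\alpha^*$, so that $\lambda=\alpha+1/\alpha-1>\sqrt2$. Choose $\eps$ with $2(1+\eps)^2<\lambda^2$. Suppose $y\in C_i$ is an $\eps$-hub of $Z\subseteq C_j$, where $j\ne i$ and $n=|Z|\ge2$.

The set $\{x:\alpha\|x-c_j\|\le\|x-c_i\|\}$ contains $C_j$. It is a ball with center $(\alpha^2c_j-c_i)/(\alpha^2-1)$, which we take as the origin, and radius $R=\alpha\|c_i-c_j\|/(\alpha^2-1)$. The corresponding ball containing $C_i$ has the same radius, and its center has norm $(\alpha+1/\alpha)R$. Thus $\|y\|\ge\lambda R$.

Let $\mu$ be the mean of $Z$ and $V$ the average of $\|z-\mu\|^2$, so that $\|\mu\|^2+V\le R^2$. Averaging the squared hub condition over ordered pairs of distinct points of $Z$ gives $\|y-\mu\|^2+V\le\kappa V$, where $\kappa=2(1+\eps)^2n/(n-1)$. By the Cauchy--Schwarz inequality,
$$\lambda R\ \le\ \|\mu\|+\sqrt{(\kappa-1)V}\ \le\ \sqrt\kappa\,R.$$
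Hence $n\le\lambda^2/(\lambda^2-2(1+\eps)^2)$. The hub number is at most $k-1$ times this constant, and Theorem~\ref{thm:universal} applies.

For the converse it suffices to take $\alpha=\alpha^*$. Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$. For any $p\in[n]$, put $c_1=(\sqrt2/\alpha-1)e_p$ and $c_2=(\sqrt2\alpha-1)e_p$. For $i\ne p$,
$$\alpha^2\|e_i-c_1\|^2=2\alpha^2-2\sqrt2\alpha+2=\|e_i-c_2\|^2.$$
Also $\alpha\|e_p-c_2\|=\alpha(\sqrt2\alpha-2)=2-\sqrt2/\alpha=\|e_p-c_1\|$, where the middle equality is equivalent to $\alpha+1/\alpha=1+\sqrt2$. So separating $\{e_p,c_2\}$ from $c_1$ and the other $e_i$ gives an $\alpha$-center-proximal clustering. The set $\{e_1,\ldots,e_n\}$ is a view of each of these $n$ instances, and must therefore be split into $n$ singletons.
\end{proof}

\section{The need for tolerance}
\label{sec:tolerance}

Since nice clusterings can be refined without any margin, one might hope to take $\eps=0$ in Theorem~\ref{thm:simulation}. We finish by showing that this is impossible.

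The construction has two clusters, each arriving in $n$ blocks. One point is hidden in the $p$-th block of each cluster. These two points look ordinary when they arrive, but can be told apart only by using members of the $p$-th blocks. Altering the future distances of a forgotten point is a device from lower bounds for sliding windows \cite{CSS}. The additional difficulty here is to keep every subset easy in batch, however the clusters are moved apart.

\begin{thm}
\label{thm:no-tolerance}
There is an outer-consistent notion of $2$-clusterings that a batch algorithm refines with $10$ clusters and tolerance $0$, but for which any randomized incremental algorithm that finds a refinement with probability at least $1/2$ must store at least $n/6$ points on streams of length $2n^2$. This holds with any number of clusters and any amount of side information.
\end{thm}
\begin{proof}
The clusters are $U=U_1\cup\cdots\cup U_n$ and $V=V_1\cup\cdots\cup V_n$, where each block has $n$ points. Let $\tau_i=1+i/(10n)$ and $\omega_i=\tau_i+1/5$. Writing $u_i,v_i$ for arbitrary members of $U_i,V_i$, define distances between distinct points by
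$$d_0(u_j,u_i)=\omega_{\max\{i,j\}},\qquad d_0(v_j,v_i)=\tau_{\max\{i,j\}},\qquad d_0(u_j,v_i)=\begin{cases}\omega_i&\mbox{if } j<i,\\ 2&\mbox{otherwise.}\end{cases}$$
Choose $p\in[n]$ and {\it hidden} points $u^*\in U_p$ and $v^*\in V_p$. Obtain $d$ from $d_0$ by setting
$$d(u^*,u_j)=d(u^*,v_j)=d(v^*,v_j)=2\ \ \mbox{for } j>p,\qquad d(u^*,v_j)=\tau_p\ \ \mbox{for } j<p.$$
All distances lie in $[1,2]$, so both $d_0$ and $d$ are metrics. Let $\PP$ consist of these instances $(U\cup V,d,\{U,V\})$, for all choices of $n,p,u^*,v^*$, and of all instances obtained from them by increasing distances between $U$ and $V$. This notion is outer-consistent.

{\it The batch algorithm.} Call a set of five points {\it low} if all its distances lie in $(1,1.1]$, and {\it high} if they all lie in $(1.2,1.3]$. We claim that in a low or high set, any triple of least diameter lies within one cluster. We need only consider sets that meet both clusters.

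Such a low set has just one point of $U$. It must be $u^*$, and the other four points must come from blocks $V_j$ with $j<p$. These four have diameter less than $\tau_p$, whereas any triple containing $u^*$ has diameter at least $\tau_p$. Such a high set has just one point $v$ of $V$, say in $V_i$. At least three of the other points are not hidden, and all those that are not hidden come from blocks $U_j$ with $j<i$. They have diameter less than $\omega_i$, whereas any triple containing $v$ includes one of them and has diameter at least $\omega_i$. This proves the claim.

The algorithm links the points of a least-diameter triple in each low or high set, and returns the connected components. This is a refinement. Among any eleven points, five are in one cluster and not hidden. They form a low or high set, so some of them are linked. Hence there are at most ten components.

{\it The lower bound.} Present the blocks in the order $U_1,\ldots,U_n,V_1,\ldots,V_n$ to a learner that stores at most $s$ points. Fix its coins and consider its run on $d_0$. Choose $p$, $u^*$ and $v^*$ uniformly at random. Each of the following has probability at most $s/n$: that $u^*$ is stored at the end of block $U_p$; that $v^*$ is stored at the end of block $V_p$; and that the final stored set meets $U_p\cup V_p$.

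Suppose none of these occurs. The metrics $d$ and $d_0$ differ only on pairs made up of a hidden point and a point arriving after its block, so the run on $d$ is the same as the run on $d_0$. Under $d$, the points $u^*$ and $v^*$ are equidistant from each point outside $U_p\cup V_p$, and hence from each stored point. The model therefore puts them in one cluster. So the learner succeeds with probability at most $3s/n$, which forces $s\ge n/6$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABL} M.~Ackerman, S.~Ben-David, and D.~Loker. Towards property-based classification of clustering paradigms. In {\it NIPS}, 2010.

\bibitem{AD} M.~Ackerman and S.~Dasgupta. Incremental clustering: the case for extra clusters. In {\it NIPS}, 2014. arXiv:1406.6398.

\bibitem{AMM} H.~Angelidakis, K.~Makarychev, and Y.~Makarychev. Algorithms for stable and perturbation-resilient problems. In {\it STOC}, 2017.

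\bibitem{ABS} P.~Awasthi, A.~Blum, and O.~Sheffet. Center-based clustering under perturbation stability. {\it Information Processing Letters}, 112, 2012. arXiv:1009.3594.

\bibitem{BBV} M.-F. Balcan, A.~Blum, and S.~Vempala. A discriminative framework for clustering via similarity functions. In {\it STOC}, 2008.

\bibitem{BD} H.-J. Bandelt and A.~W.~M. Dress. Weak hierarchies associated with similarity measures: an additive clustering technique. {\it Bulletin of Mathematical Biology}, 51, 1989.

\bibitem{BLMN} Y.~Bartal, N.~Linial, M.~Mendel, and A.~Naor. On metric Ramsey-type dichotomies. {\it Journal of the London Mathematical Society}, 71, 2005.

\bibitem{BR} S.~Ben-David and L.~Reyzin. Data stability in clustering: a closer look. {\it Theoretical Computer Science}, 558, 2014.

\bibitem{BCLP} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice. On margin-based cluster recovery with oracle queries. In {\it NeurIPS}, 2021. arXiv:2106.04913.

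\bibitem{BK} W.~A. Burkhard and R.~M. Keller. Some approaches to best-match file searching. {\it Communications of the ACM}, 16, 1973.

\bibitem{CCFM} M.~Charikar, C.~Chekuri, T.~Feder, and R.~Motwani. Incremental clustering and dynamic information retrieval. {\it SIAM Journal on Computing}, 33, 2004.

\bibitem{CSS} V.~Cohen-Addad, C.~Schwiegelshohn, and C.~Sohler. Diameter and $k$-center in sliding windows. In {\it ICALP}, 2016.

\bibitem{CWWZ} V.~Cohen-Addad, L.~Wang, D.~P. Woodruff, and S.~Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

\bibitem{GMMO} S.~Guha, N.~Mishra, R.~Motwani, and L.~O'Callaghan. Clustering data streams. In {\it FOCS}, 2000.

\bibitem{HY} S.~Hanneke and L.~Yang. Minimax analysis of active learning. {\it Journal of Machine Learning Research}, 16, 2015.

\bibitem{Kleinberg} J.~Kleinberg. An impossibility theorem for clustering. In {\it NIPS}, 2002.

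\bibitem{PERCH} A.~Kobren, N.~Monath, A.~Krishnamurthy, and A.~McCallum. A hierarchical algorithm for extreme clustering. In {\it KDD}, 2017.

\bibitem{GRINCH} N.~Monath, A.~Kobren, A.~Krishnamurthy, M.~R. Glass, and A.~McCallum. Scalable hierarchical clustering with tree grafting. In {\it KDD}, 2019.

\bibitem{RNI} M.~Radovanovi\'c, A.~Nanopoulos, and M.~Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. {\it Journal of Machine Learning Research}, 11, 2010.

\end{thebibliography}

\end{document}
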